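\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Rt}{\tilde{\mathbf{R}}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pm}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Eq}{\mathbb{E}}
\newcommand{\Eqb}{\overline{\mathbb{E}}}
\newcommand{\Ball}{\mathcal{B}_{\pi/2-\varepsilon}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{GeoD by Midpoints: A Short Convergence Proof\\
for Pairwise Consistent Rotation Measurements}
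\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the rotation convergence theorem for GeoD, the distributed pose graph optimizer of Cristofalo, Montijano, and Schwager. Cutting each edge residual at its midpoint and applying the triangle inequality yields a descent estimate that holds at every configuration. It follows that, for pairwise consistent rotation measurements, every solution approaches the set of equilibria, whatever its initial condition. No derivative of the geodesic distance and no invariant region is needed. A residual of angle $\pi$ has two shortest logarithms, and our solutions and equilibria may use either one, provided both ends of the edge agree. Such an extension is necessary. A seven-pose example shows that the ball asserted to be invariant in the original proof is not invariant, and that the original statement fails if the angle $\pi$ is excluded. Solutions in the extended sense always exist, and for almost every choice of measurements the extended equilibria are exactly the original ones.
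\end{abstract}

\section{Introduction}

This paper concerns the convergence of GeoD~\cite{geod}, a consensus protocol that estimates poses from noisy relative measurements. Each edge of a graph carries a \emph{residual}, the rotation by which the current estimates disagree with the measurement. Each node turns at a rate equal to the sum of the logarithms of its residuals. The main theorem of~\cite{geod}, numbered Theorem~2 there, states that the rotation estimates converge to the set of equilibria under two hypotheses: the measurements are pairwise consistent, and all initial residuals have angle at most $\pi/2-\varepsilon$.

The original proof differentiates the squared geodesic distance, converts the result with four lemmas on body-frame quantities, and regroups a triple sum. It then applies LaSalle's principle on the set of admissible initial conditions, which it asserts to be invariant.

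We replace these steps with one inequality. If $V$ is the rotation cost, $\vv$ is the GeoD velocity at $\R$, and $\Delta$ is the maximum degree, then turning the poses through arbitrary rotation vectors $\va$ gives
\[
 V(e^{\va}\R)\le V(\R)-\va\cdot\vv+\Delta|\va|^2 .
\]
To obtain it, we cut each residual in half, assign one half to each endpoint, and expand two Euclidean squares. The inequality makes the velocity square integrable, and compactness does the rest. The whole argument consists of Lemma~\ref{lem:exp} and the proof of Theorem~\ref{thm:main}.

The inequality holds everywhere, so the hypothesis on the initial condition can be dropped. This also repairs the original theorem. The logarithm in~\cite{geod} is defined only for angles below $\pi$, and we show that a trajectory satisfying both hypotheses can reach the angle $\pi$, in finite time or in the limit. Read literally, the statement is therefore false. We prove it with the logarithm extended to half turns, the two ends of each edge choosing the same shortest geodesic. The conclusion holds with the original equilibrium set for every trajectory that stays in the ball, which is the case the original argument covers. For almost every choice of measurements it holds with that set for all solutions.

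Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:problem} sets up the dynamics. Section~\ref{sec:lie} collects the facts about $SO(3)$ that we use. Section~\ref{sec:analysis} proves convergence, Section~\ref{sec:example} gives the example, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}
\label{sec:related}

The closest analysis besides~\cite{geod} is the Riemannian consensus theory of Tron, Afsari, and Vidal~\cite{tav}. They view consensus as gradient descent on a sum of squared distances. From Hessian bounds they derive the step size range $(0,1/\Delta)$ on spaces such as $SO(3)$, for steps that remain where the cost is smooth. Tron and Vidal~\cite{tv} apply Riemannian gradient descent to noisy relative poses. This viewpoint gives the shortest earlier route to the theorem that we know of: use the first variation formula to recognize a gradient flow, then apply LaSalle's principle. That route needs the trajectory to stay in a compact set on which the cost is smooth, and Section~\ref{sec:example} shows that the hypotheses of~\cite{geod} do not provide one. Our argument uses neither the first variation formula nor such a set.

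Other analyses obtain smoothness by construction or by assumption. Markdahl~\cite{markdahl} switches off the interaction before neighbors reach the injectivity radius. Shin, Ghaffari, and Tian~\cite{shin} prove energy dissipation for different pose graph dynamics under a Lipschitz-type gradient assumption. Wang and Ren~\cite{wang} show that a geodesic ball in $SO(3)$ need not be invariant under the gradient flow of a strongly convex cost. Their example concerns a single rotation and a different cost.

The ingredients of our proof have precedents. Fan and Murphey~\cite{fan} split edges at Euclidean midpoints to majorize the \emph{chordal} cost, and we use the geodesic version of their device. Lemma~\ref{lem:exp} is known from the work of Hartley and Kahl~\cite{hk}. The resulting estimate is an explicit form of the classical semiconcavity of squared distances, and the passage from a square integrable velocity to equilibria is a standard argument in the style of Barbalat's lemma. Our existence proof adapts the method of Bressan, Cellina, and Colombo~\cite{bcc}. The contribution here is to combine these ideas into a short, complete proof for GeoD, and to identify the correction that the original statement needs. No result from the cited papers is used without proof.

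\section{Problem Formulation and Solution Overview}
\label{sec:problem}

Consider an undirected graph with $n\ge2$ nodes, $m$ edges, neighbor sets $\N_i$, and maximum degree $\Delta$. Components evolve independently, so we take the graph to be connected. Node $i$ holds an estimate $\R_i\in SO(3)$, and we call $\R=(\R_1,\dots,\R_n)$ a configuration. Throughout, the measurements $\Rt_{ij}\in SO(3)$ are \emph{pairwise consistent}, meaning that $\Rt_{ji}=\Rt_{ij}^T$ on every edge. The GeoD rotation dynamics are
\begin{equation}
\label{eq:geod}
 \dot\R_i=\R_i\sum_{j\in\N_i}\log(\R_i^T\R_j\Rt_{ij}^T).
\end{equation}

We write $\x^\wedge$ for the matrix of $\y\mapsto\x\times\y$, and $e^{\x}=\exp(\x^\wedge)$ for the rotation with rotation vector $\x\in\mathbb{R}^3$. The angle of a rotation $\Q$ is $\theta(\Q)\in[0,\pi]$. For a stacked vector $\va\in\mathbb{R}^{3n}$, we put $e^{\va}\R=(e^{\va_i}\R_i)_i$. The norm $|\cdot|$ is Euclidean.

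It is convenient to express the residuals in the global frame:
\[
 \E_{ij}=\R_j\Rt_{ij}^T\R_i^T .
\]
Pairwise consistency gives $\E_{ji}=\E_{ij}^T$. The logarithm commutes with conjugation, so~\eqref{eq:geod} reads $\dot\R_i=(\sum_{j\in\N_i}\log\E_{ij})\R_i$. The cost is
\[
 V(\R)=\frac12\sum_{\{i,j\}}\theta(\E_{ij})^2 ,
\]
with each edge counted once.

Call $\R$ \emph{regular} if $\theta(\E_{ij})<\pi$ on all edges. Equation~\eqref{eq:geod} is defined and smooth on the regular configurations. They include the set $\Ball$ of~\cite{geod}, on which all these angles are at most $\pi/2-\varepsilon$. The following definition covers half turns as well.

\begin{definition}[Solutions and equilibria]
\label{def:sol}
Let $F(\R)$ be the set of vectors $\vv\in\mathbb{R}^{3n}$ with $\vv_i=\sum_{j\in\N_i}\w_{ij}$, where the $\w_{ij}\in\mathbb{R}^3$ satisfy
\begin{equation}
\label{eq:w}
 e^{\w_{ij}}=\E_{ij},\qquad |\w_{ij}|\le\pi,\qquad \w_{ji}=-\w_{ij}.
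\end{equation}
A \emph{solution} is a locally absolutely continuous curve $\R:[0,\infty)\to SO(3)^n$ such that, for almost every $t$,
\begin{equation}
\label{eq:flow}
 \dot\R_i(t)=\vv_i(t)^\wedge\R_i(t),\qquad \vv(t)\in F(\R(t)).
\end{equation}
The set of \emph{equilibria} is $\Eqb=\{\R:\mathbf{0}\in F(\R)\}$, and $\Eq$ is the set of regular equilibria.
\end{definition}

At a regular configuration, \eqref{eq:w} forces $\w_{ij}^\wedge=\log\E_{ij}$. Thus~\eqref{eq:flow} is exactly~\eqref{eq:geod} there, and $\Eq$ is the equilibrium set of~\cite{geod}. At a half turn, \eqref{eq:w} leaves a choice of sign on the edge. The two ends must agree, since two poses with $\w_{12}=\w_{21}\ne\mathbf{0}$ would spin together forever.

The conditions~\eqref{eq:w} are closed and bounded, and can always be met. Hence $F(\R)$ is nonempty, and
\[
 \Gamma=\{(\R,\vv):\vv\in F(\R)\}
\]
is compact.

\section{The $SO(3)$ Matrix Lie Group}
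\label{sec:lie}

The geodesic distance $d(\Pm,\Q)=\theta(\Pm^T\Q)$ is invariant under left and right multiplication. Its triangle inequality can be written
\[
 \theta(\Pm\Q)\le\theta(\Pm)+\theta(\Q).
\]
We have $\theta(e^{\x})\le|\x|$, with equality when $|\x|\le\pi$. We give $SO(3)^n$ the product metric, in which a curve with $\dot\R_i=\vv_i^\wedge\R_i$ has speed $|\vv|$. Since $\theta(\E_{ij})=d(\R_i\Rt_{ij},\R_j)$, the cost $V$ is Lipschitz.

We need only one more fact.

\begin{lemma}
\label{lem:exp}
For all $\x,\y\in\mathbb{R}^3$, $\;\theta(e^{\x}e^{\y})\le|\x+\y|$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:exp}.
\end{proof}

\section{Analysis}
\label{sec:analysis}

We first prove the convergence theorem. We then record two complements on half turns and a consequence for translations, none of which is used in that proof. A curve \emph{converges to a set} if its distance from the set tends to zero.

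\subsection{Equilibria of the Rotation Estimate}

\begin{theorem}[Convergence of the rotations]
\label{thm:main}
Suppose that the rotation measurements are pairwise consistent. Then every solution in the sense of Definition~\ref{def:sol}, from any initial configuration, satisfies
\begin{equation}
\label{eq:L2}
 \int_0^\infty|\vv(t)|^2\,dt\le V(\R(0))
\end{equation}
and converges to $\Eqb$. A solution that remains in a closed set of regular configurations, such as $\Ball$, converges to $\Eq$.
\end{theorem}

\begin{proof}
\emph{Step 1: Cut each edge at its midpoint.}
Take any $(\R,\vv)\in\Gamma$, with $\w_{ij}$ as in~\eqref{eq:w}, and any $\va\in\mathbb{R}^{3n}$. At the configuration $e^{\va}\R$, the residual of the edge $\{i,j\}$ is
\[
 e^{\va_j}\E_{ij}e^{-\va_i}
 =\big(e^{\va_j}e^{\w_{ij}/2}\big)\big(e^{\w_{ij}/2}e^{-\va_i}\big).
\]
By the triangle inequality, Lemma~\ref{lem:exp}, and $\w_{ji}=-\w_{ij}$, its angle is at most
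\[
 |\va_j-\tfrac12\w_{ji}|+|\va_i-\tfrac12\w_{ij}| .
\]
Use $\frac12(r+s)^2\le r^2+s^2$, sum over the edges, and expand:
\begin{align}
 V(e^{\va}\R)&\le\sum_i\sum_{j\in\N_i}|\va_i-\tfrac12\w_{ij}|^2\notag\\
 &\le V(\R)-\va\cdot\vv+\Delta|\va|^2 .\label{eq:descent}
\end{align}
Here $\sum_i\sum_{j\in\N_i}\frac14|\w_{ij}|^2=V(\R)$, because each edge appears twice.

\emph{Step 2: Integrate.}
A solution has bounded velocity, so $V(\R(t))$ is Lipschitz in $t$. At each time where~\eqref{eq:flow} holds, $\R(t+h)=e^{\va}\R(t)$ with $\va=h\vv(t)+o(h)$. Then~\eqref{eq:descent} gives
\begin{equation}
\label{eq:rate}
 V(\R(t+h))-V(\R(t))\le-h|\vv(t)|^2+o(h).
\end{equation}
Thus $\frac{d}{dt}V\le-|\vv|^2$ almost everywhere, and~\eqref{eq:L2} follows from $V\ge0$.

\emph{Step 3: Pass to a limit point.}
Suppose that $t_k\to\infty$ and $\R(t_k)\to\R^*$. By~\eqref{eq:L2},
\[
 \eta_k=\Big(\int_{t_k}^{t_k+1}|\vv|^2\,dt\Big)^{1/2}\to0 .
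\]
Choose $s_k\in[t_k,t_k+1]$ at which~\eqref{eq:flow} holds and $|\vv(s_k)|\le\eta_k$. By Cauchy--Schwarz, $\R(s_k)$ is within $\eta_k$ of $\R(t_k)$. The points $(\R(s_k),\vv(s_k))$ of the closed set $\Gamma$ therefore tend to $(\R^*,\mathbf{0})$, so $\R^*\in\Eqb$.

Since $SO(3)^n$ is compact and every limit point lies in $\Eqb$, the solution converges to $\Eqb$. If it remains in a closed set of regular configurations, its limit points are regular and lie in $\Eq$.
\end{proof}

The same inequality handles discrete time. It gives the step size range of~\cite{tav} with no restriction on where the iterates go.

\begin{corollary}[Discrete time]
Suppose that the measurements are pairwise consistent and $0<h<1/\Delta$. Every sequence $\R^{k+1}=e^{h\vv^k}\R^k$ with $\vv^k\in F(\R^k)$ converges to $\Eqb$.
\end{corollary}
\begin{proof}
Taking $\va=h\vv^k$ in~\eqref{eq:descent} gives
\begin{equation}
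\label{eq:step}
 h(1-h\Delta)|\vv^k|^2\le V(\R^k)-V(\R^{k+1}).
\end{equation}
Summing shows that $\vv^k\to\mathbf{0}$. Since $\Gamma$ is closed, every limit point of $\R^k$ is in $\Eqb$.
\end{proof}

\subsection{Solutions and Equilibria at Half Turns}

The next two statements show that Definition~\ref{def:sol} lets every trajectory continue for all time, and that it almost never adds an equilibrium. Their proofs are in Appendix~\ref{app:half}.

\begin{proposition}[Existence]
\label{prop:exist}
For pairwise consistent measurements, at least one solution starts from each configuration.
\end{proposition}

From a regular configuration, every solution agrees with the unique classical solution of~\eqref{eq:geod} until a residual first reaches the angle $\pi$. We do not claim uniqueness after that time.

\begin{proposition}[Generic measurements]
\label{prop:generic}
Identify pairwise consistent measurements with points of $SO(3)^m$. Outside a set of Haar measure zero, $\Eqb=\Eq$.
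\end{proposition}

In particular, if the measurements have a probability density on $SO(3)^m$, then with probability one all solutions converge to the original equilibrium set $\Eq$.

\subsection{Equilibria of the Coupled Translation Estimate}

The bound~\eqref{eq:L2} also controls the translations. Given measurements $\tilde\vt_{ij}\in\mathbb{R}^3$, consider the pairwise averaged law proposed in~\cite[Sec.~V-B]{geod}:
\begin{equation}
\label{eq:trans}
 \dot\vt_i=\sum_{j\in\N_i}\Big[\vt_j-\vt_i
 +\tfrac12(\R_j\tilde\vt_{ji}-\R_i\tilde\vt_{ij})\Big].
\end{equation}
In stacked form this is $\dot\vt=-\mathcal{L}\vt+\vb(\R)$, where $\mathcal{L}$ is the Kronecker product of the graph Laplacian with $\mathbf{I}_3$.

\begin{corollary}[Coupled system]
Let $\R(t)$ be a solution as in Theorem~\ref{thm:main}, and let $\vt(t)$ obey~\eqref{eq:trans}. Then $(\vt,\R)$ is bounded and converges to the set
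$\{(\vt,\R):\R\in\Eqb,\ \mathcal{L}\vt=\vb(\R)\}$.
If $\vb(\R(t))$ has a limit, so does $\vt(t)$.
\end{corollary}
\begin{proof}
The blocks of $\vb$ sum to zero, so $\vb$ and $\z=\dot\vt$ lie in the range of $\mathcal{L}$. Almost everywhere, $\dot\z=-\mathcal{L}\z+\dot\vb$ and $|\dot\vb|\le C|\vv|$ for a constant $C$. If $\lambda$ is the least positive eigenvalue of $\mathcal{L}$, then
\[
 |\z(t)|\le e^{-\lambda t}|\z(0)|+C\int_0^te^{-\lambda(t-s)}|\vv(s)|\,ds .
\]
This tends to zero by~\eqref{eq:L2} and Cauchy--Schwarz, applied on $[0,t/2]$ and $[t/2,t]$. The component of $\vt$ in $\ker\mathcal{L}$ is constant. The orthogonal component is $\mathcal{L}^{+}(\vb-\z)$, where $\mathcal{L}^+$ is the pseudoinverse. Together with Theorem~\ref{thm:main}, this gives all the claims.
\end{proof}

\section{An Example and Comparison with the Original Statement}
\label{sec:example}

We now show that half turns cannot be avoided under the hypotheses of~\cite{geod}. Take two adjacent nodes $p,q$ and five further nodes $k=1,\dots,5$, each adjacent to $p$ and $q$. Fix a unit vector $\vu$ and an angle $0<\alpha<\pi/2$. Set
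\[
 \Rt_{pk}=\Rt_{kq}=\Rt_{qp}=e^{-\alpha\vu},
\]
and use the transposes in the opposite directions. Start all estimates at the identity. Every residual then has angle $\alpha$, so the initial configuration lies in $\Ball$ whenever $\varepsilon\le\pi/2-\alpha$.

Substitute $\R_k=\mathbf{I}$, $\R_p=e^{\phi\vu}$, and $\R_q=e^{-\phi\vu}$. While the configuration is regular,
\[
 \w_{pk}=\w_{kq}=(\alpha-\phi)\vu,\qquad \w_{qp}=(\alpha+2\phi)\vu .
\]
Thus $\vv_k=\mathbf{0}$ and $\vv_p=-\vv_q=(4\alpha-7\phi)\vu$. The dynamics reduce to $\dot\phi=4\alpha-7\phi$ with $\phi(0)=0$, and so
\begin{equation}
\label{eq:angle}
 \theta(\E_{qp})=\frac{\alpha}{7}\big(15-8e^{-7t}\big).
\end{equation}
The other angles decrease from $\alpha$ toward $3\alpha/7$.

\subsection{A Half Turn in Finite Time}

If $7\pi/15<\alpha<\pi/2$, the angle~\eqref{eq:angle} reaches $\pi$ in finite time. The trajectory leaves $\Ball$ and then leaves the domain of~\eqref{eq:geod}. The notion of solution must therefore be extended.

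\subsection{A Half Turn in the Limit}

If $\alpha=7\pi/15$, the trajectory is regular for all time. It tends to a configuration $\R^*$ with angle $\pi$ on $\{p,q\}$ and angle $\pi/5$ on the other edges. We claim that a neighborhood of $\R^*$ contains no regular equilibrium.

At an equilibrium near $\R^*$, the equation $\vv_k=\mathbf{0}$ gives $\w_{pk}=\w_{kq}=:\x_k$, with $|\x_k|$ near $\pi/5$. The equation $\vv_p=\mathbf{0}$ gives $\w_{qp}=\sum_k\x_k$. Multiplying the residuals around a triangle, we find
\[
 e^{\w_{qp}}e^{2\x_k}=\E_{qp}\E_{kq}\E_{pk}=\R_pe^{3\alpha\vu}\R_p^T .
\]
The right side does not depend on $k$, and $|2\x_k|<\pi$. Hence all the $\x_k$ equal one vector $\x$, and the left side is $e^{7\x}$. Taking traces gives $\cos(7|\x|)=\cos(7\pi/5)$, which near $\pi/5$ forces $|\x|=\pi/5$. Then $|\w_{qp}|=5|\x|=\pi$, as claimed.

This classical trajectory starts in $\Ball$ for every $\varepsilon\le\pi/30$ and does not converge to $\Eq$. So $\Eqb$ cannot be replaced by $\Eq$ in the first conclusion of Theorem~\ref{thm:main}, nor can the exceptional set be removed from Proposition~\ref{prop:generic}.

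\section{Conclusion}
\label{sec:conclusion}

Convergence of the GeoD rotation estimates under pairwise consistency follows from the triangle inequality at edge midpoints. Once half turns are admitted as in Definition~\ref{def:sol}, the argument applies to every initial condition, and the example shows that they must be admitted even under the original hypotheses. As in Theorem~2 of~\cite{geod}, the conclusion is convergence to a set of equilibria. We make no claim that these equilibria minimize the cost.

\appendices

\section{Proof of Lemma~\ref{lem:exp}}
\label{app:exp}

Changing one factor at a time and using the invariance of $d$ gives $d(\Pm^k,\Q^k)\le k\,d(\Pm,\Q)$. Apply this to $\Pm=e^{-\x/k}$ and $\Q=e^{\y/k}$. As in the proof of the Lie product formula, Taylor expansion gives $e^{\x/k}e^{\y/k}=e^{(\x+\y)/k+O(k^{-2})}$. Therefore
\[
 \theta(e^{\x}e^{\y})\le k\,\theta(e^{\x/k}e^{\y/k})\le|\x+\y|+O(1/k).
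\]
Let $k\to\infty$. \hfill$\square$

\section{Proofs of the Results on Half Turns}
\label{app:half}

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
It suffices to construct a solution on $[0,1]$, since such solutions can be concatenated. For $h=1/N$, run the iteration $\R^{k+1}=e^{h\vv^k}\R^k$, $\vv^k\in F(\R^k)$, from the given configuration. On $[kh,(k+1)h)$ put
\[
 \mathbf{S}^h(t)=\R^k,\quad \vv^h(t)=\vv^k,\quad \R^h(t)=e^{(t-kh)\vv^k}\R^k ,
\]
and let $\R^h(1)=\R^N$. The velocities are uniformly bounded. Along a subsequence, $\R^h$ and $\mathbf{S}^h$ therefore converge uniformly to a Lipschitz curve $\R$, and $\vv^h$ converges weakly in $L^2(0,1)$ to some $\vv$. Passing to the limit in $\R^h_i(t)=\R^h_i(0)+\int_0^t(\vv_i^h)^\wedge\R_i^h\,ds$ gives $\dot\R_i=\vv_i^\wedge\R_i$ almost everywhere. It remains to show that $\vv(t)\in F(\R(t))$.

For fixed $\va$, inequality~\eqref{eq:descent} holds at $(\mathbf{S}^h(t),\vv^h(t))$ and is affine in $\vv^h(t)$. Integrating it over an arbitrary measurable set and passing to the limit shows that it holds at $(\R(t),\vv(t))$ for almost every $t$. Taking rational $\va$ and using continuity, we can choose one exceptional null set for all $\va$. Hence~\eqref{eq:rate} holds for the limit curve at almost every $t$, for increments of either sign. Negative increments give $\frac{d}{dt}V\ge-|\vv|^2$. Combining this with the sum of the inequalities~\eqref{eq:step} yields
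\[
 \limsup_{h\to0}\|\vv^h\|_{L^2}^2\le V(\R(0))-V(\R(1))\le\|\vv\|_{L^2}^2 .
\]
The weak convergence is therefore strong, and a further subsequence converges almost everywhere. Since $(\mathbf{S}^h(t),\vv^h(t))\in\Gamma$ and $\Gamma$ is closed, $(\R(t),\vv(t))\in\Gamma$ almost everywhere.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
Suppose that $\R$ is an equilibrium that is not regular, with vectors $\w_{ij}$ as in~\eqref{eq:w} whose node sums vanish. Multiplying all the $\R_i$ and $\w_{ij}$ on the left by $\R_1^T$, we may assume that $\R_1=\mathbf{I}$. The antisymmetric families $(\w_{ij})$ with vanishing node sums form the cycle space of the graph with coefficients in $\mathbb{R}^3$, of dimension $3(m-n+1)$. For a given edge, the equation $|\w_{ij}|=\pi$ defines a smooth hypersurface in this space, or the empty set. The measurements are recovered by the smooth formula
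\[
 \Rt_{ij}=\R_i^Te^{-\w_{ij}}\R_j .
\]
The exceptional measurements thus lie in finitely many smooth images of manifolds of dimension
\[
 3(n-1)+3(m-n+1)-1=3m-1 .
\]
Such images have measure zero in $SO(3)^m$.
\end{proof}

\end{document}
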